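# Minimax regression rates at every noise level for SVMs using Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known learning rates for least squares support vector machines (SVMs) with Gaussian kernels and Besov targets treat the noise level as a constant and never fall below $1/n$. We prove an oracle inequality that holds uniformly in the noise level $\sigma$, down to noise-free data. For targets in $B^\alpha_{p,\infty}$ with $p>2$, on a bounded Lipschitz domain with i.i.d. inputs, it gives the rate $(\sigma^2/n)^{2\alpha/(2\alpha+d)}+n^{-2\alpha/d}$. This rate is minimax optimal jointly in $n$ and $\sigma$ and contains no logarithmic factor. A training/validation split attains it without knowing $\alpha$ or $\sigma$. For $p=2$ the oracle inequality needs a smallest kernel width that is larger by a factor $\ln n$, and we show that this factor is necessary up to a power of $\ln\ln n$.

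**AMS subject classifications:** Primary 62G08; secondary 41A25, 62C20, 68Q32.

**Keywords:** least squares regression, support vector machines, small noise, random sampling.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $\mathrm P$ on $X\times\mathbb R$, where $X\subset\mathbb R^d$ and

$$y_i=f^*(x_i)+\eta_i,\qquad \mathbb E(\eta_i|x_i)=0,\qquad \mathbb E(\eta_i^2|x_i)\le\sigma^2 .$$

We wish to estimate $f^*$ in the norm $\|\cdot\|$ of $L_2(\mathrm P_X)$. Let $H_\gamma$ be the reproducing kernel Hilbert space of $k_\gamma(x,x')=\exp(-|x-x'|^2/\gamma^2)$ on $\mathbb R^d$. The least squares SVM is

$$f_{D,\lambda,\gamma}=\arg\min_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2 .$$

Eberts and Steinwart [7] considered bounded labels and $f^*\in B^\alpha_{2,\infty}$ with $\alpha\ge1$. They proved that the clipped SVM learns with rate $n^{-2\alpha/(2\alpha+d)+\xi}$ for every $\xi>0$, also when its parameters are selected by validation. The factor $n^\xi$ was later reduced to $(\ln n)^{d+1}$, see [8, 9].

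These bounds do not improve when the labels become more accurate, although the problem becomes much easier. Its minimax risk is of order

$$\psi_n:=\Big(\frac{\sigma^2}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\alpha}{d}},$$

see [5] for inputs on a grid. For $\alpha=2$ and $d=1$, this is $n^{-4/5}$ if $\sigma=1$, $n^{-12/5}$ if $\sigma=1/n$, and $n^{-4}$ if $\sigma=0$.

Our first goal is to show that the unmodified SVM attains $\psi_n$ for all $\sigma\in[0,1]$ when the smoothness is measured in $L_p$ with $p>2$. For small $\sigma$ the SVM must then use a number of degrees of freedom proportional to $n$. At this resolution the random inputs leave many gaps, and the usual comparison of empirical and population norms, which needs logarithmic oversampling [3], is not available. Our second goal is to attain $\psi_n$ by validation, even where $\psi_n$ is far below the remainder $1/n$ of standard validation bounds. We also identify a boundary effect that separates $p=2$ from $p>2$ when the noise is very small.

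Throughout, $X$ is a bounded Lipschitz domain. As in the standing assumptions of [7], $\mathrm P_X$ has a Lebesgue density on $X$ with values in some interval $[1/b,b]$. We assume $\sigma\in[0,1]$. Where stated, we also assume

$$\mathbb E\big(e^{|\eta_i|/\sigma}\,\big|\,x_i\big)\le3, \tag{N}$$

which for $\sigma=0$ means $\eta_i=0$. This covers $|\eta_i|\le\sigma$ and $\eta_i\sim N(0,\sigma^2)$. We always write

$$L:=\ln n,\qquad \gamma=h\sqrt L,\qquad \mu:=n\lambda,\qquad H:=H_\gamma .$$

Balls $B(x,t)$ are open, and $\partial(t):=\{x\in X:\operatorname{dist}(x,\partial X)\le t\}$. The Lipschitz property gives $\mathrm P_X(\partial(t))\le Ct$. Constants $c,C,K$ may depend on $X$, $b$ and the exponents fixed in a statement, but never on $n,\sigma,\lambda,h$ or $f^*$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-A})$ for every $A$.

Section 2 contains the estimates on $H_\gamma$. Section 3 presents the oracle inequality and the learning rates, and compares them with earlier work. Section 4 gives lower bounds. All proofs are in Section 5.

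## 2 Estimates on the approximation error and the capacity

**Definition 2.1.** Let $\alpha>0$, $p\in[2,\infty]$ and $m:=\lfloor\alpha\rfloor+1$. The class $\mathcal F_p^\alpha$ consists of all $f:\mathbb R^d\to\mathbb R$ with $\|f\|_{L_2(\mathbb R^d)}\le1$ whose $m$-th differences satisfy $\|\Delta_u^mf\|_{L_p(\mathbb R^d)}\le|u|^\alpha$ for all $u\in\mathbb R^d$.

After extension and multiplication by a constant, every function in $B^\alpha_{p,\infty}(X)$ or $W^\alpha_p(X)$ belongs to $\mathcal F_p^\alpha$. The case $p=\infty$ contains the Hölder classes, and $p=2$ is the assumption of [7]. Since the SVM is linear in the labels, the unit radius is only a normalization.

The first estimate is the construction of [7, Section 2] with a band-limited convolution kernel. The benefit of widths of order $h\sqrt{\ln(1/h)}$ is familiar from approximate approximations [16].

**Lemma 2.2.** *For $f^*\in\mathcal F_p^\alpha$, $n\ge3$ and $h\ge n^{-1/d}$, there is a decomposition $f^*=g_h+r_h$ with*

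$$\|g_h\|_H^2\le Cn^{5/4},\qquad \|r_h\|_{L_p(\mathbb R^d)}\le Ch^\alpha .$$

*Moreover, $\|r_h\|_{L_\infty}\le C\|f^*\|_{L_\infty}$, and $\|r_h\|_{L_\infty}\le Ch^{\alpha-d/p}$ if $\alpha>d/p$.*

We describe the capacity of $H$ through the weights of the SVM. Let $\mathsf k_z:=k_\gamma(z,\cdot)$. For a finite family $S$ of points, with repetitions allowed, put

$$A_S:=\mu\,\mathrm{id}+\sum_{z\in S}\mathsf k_z\otimes\mathsf k_z,\qquad w_S(x,z):=\langle\mathsf k_x,A_S^{-1}\mathsf k_z\rangle_H,\qquad v_S(x):=w_S(x,x).$$

For labels $u$ on $S$, put $T_Su:=\sum_{z\in S}w_S(\cdot,z)u(z)$, and let $e_S:=f^*-T_Sf^*$. The value of $\mu$ stays fixed when points are added or removed. Unless stated otherwise, $S=(x_1,\dots,x_n)$, so that $f_{D,\lambda,\gamma}=T_Sy$.

The weights are local for every configuration of inputs.

**Theorem 2.3.** *Let $\beta\ge1$, $n\ge10$ and $\lambda\ge n^{-\beta}$. For every family $S$ of $n$ points and all $x,z\in\mathbb R^d$,*

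$$|w_S(x,z)|\le8n^{2\beta}\exp\Big(-\frac{|x-z|}{hL\sqrt{\beta+1}}\Big).$$

*In particular, $w_S(x,z)=O(n^{-\infty})$ for $|x-z|\ge hL^3$.*

The next theorem is our main tool. It requires only that a cube of side $s$ contains a large constant number of inputs on average.

**Theorem 2.4.** *Let $\varepsilon\in(0,1)$ and $\beta,A\ge1$. There are $K,C$ such that the following holds for all large $n$. Let $\lambda\ge n^{-\beta}$ and $Kn^{-1/d}\le s\le\min\{h,n^{-\varepsilon}\}$. Put $X_0:=X$ if $s\le h/L$, and $X_0:=X\setminus\partial(sn^\varepsilon)$ otherwise. Then there is an event $\Omega$, determined by $S$, with $\mathbb P(\Omega^c|x_i)\le n^{-A}$ for all $i$, such that:*

*(a) On $\Omega$, we have $v_S(x)\le n^\varepsilon/(ns^d)$ for all $x\in X$.*

*(b) $\mathbb E\,\mathbf 1_\Omega v_S(x)\le C/(ns^d)$ for all $x\in X_0$.*

*(c) For every $f^*\in L_2(\mathrm P_X)$,*

$$\mathbb E\,\mathbf 1_\Omega\int_{X_0}e_S^2\,d\mathrm P_X\le C\inf_{g\in H}\big(\|f^*-g\|^2+\lambda\|g\|_H^2\big).$$

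## 3 Learning rates for least squares SVMs at every noise level

Our main result is the following oracle inequality. It needs neither clipping nor bounded labels.

**Theorem 3.1.** *Let $p\in[2,\infty]$, $\bar\alpha>0$ and $\beta\ge1$. There is $K\ge1$ such that for every $\alpha\in(0,\bar\alpha]$ there is $C$ with the following property. Let $n\ge3$, $\sigma\in[0,1]$, $f^*\in\mathcal F_p^\alpha$, $\lambda\ge n^{-\beta}$, and $\gamma=h\sqrt{\ln n}$ with*

$$h\ge h_{\min}:=\begin{cases}Kn^{-1/d}&\text{if }p>2,\\ Kn^{-1/d}\ln n&\text{if }p=2.\end{cases}$$

*Then*

$$\mathbb E\|f_{D,\lambda,\gamma}-f^*\|^2\le C\Big(\lambda n^3+h^{2\alpha}+\frac{\sigma^2}{nh^d}\Big). \tag{1}$$

Balancing the terms leads to the choice

$$\beta=3+2\bar\alpha/d,\qquad\lambda=n^{-\beta},\qquad h=\max\big\{(\sigma^2/n)^{1/(2\alpha+d)},\,h_{\min}\big\}. \tag{2}$$

Substituting (2) into (1) gives the rates.

**Corollary 3.2.** *With the parameters (2), uniformly in $\sigma\in[0,1]$ and $f^*\in\mathcal F_p^\alpha$,*

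$$\mathbb E\|f_{D,\lambda,\gamma}-f^*\|^2\le\begin{cases}C\psi_n&\text{if }p>2,\\ C\psi_n+Cn^{-2\alpha/d}(\ln n)^{2\alpha}&\text{if }p=2.\end{cases}$$

*For $p=2$ the bound is of order $\psi_n$ whenever $\sigma^2\ge n^{-2\alpha/d}(\ln n)^{2\alpha+d}$.*

For bounded targets and light-tailed noise, the rate also holds with high probability.

**Theorem 3.3.** *In the setting of Corollary 3.2, assume (N) and one of the following:*

*(i) $p>2$ and $\alpha>d/p$;*

*(ii) $p\ge2$, $\sigma=1$ and $\|f^*\|_{L_\infty}\le1$.*

*For every $A\ge1$ and every sufficiently large $K$, there is $C$ such that $\|f_{D,\lambda,\gamma}-f^*\|^2\le C\psi_n$ with probability at least $1-n^{-A}$.*

After rescaling the labels, case (ii) contains the setting of [7, Theorem 3.1].

The width in (2) depends on $\alpha$ and $\sigma$. To select it from the data, split a sample of size $2n$ into halves $D$ and $D'$. Keep $\lambda$ from (2), and let

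$$\mathcal H_n:=\{2^{-j}:j\in\mathbb N_0,\ 2^{-j}\ge Kn^{-1/d}\},\qquad f_h:=f_{D,\lambda,h\sqrt L}.$$

The training/validation SVM is $f_{\hat h}$, where $\hat h\in\mathcal H_n$ minimizes the empirical least squares risk of $f_h$ on $D'$.

**Theorem 3.4.** *Assume (N), and fix $p>2$ and $\bar\alpha>0$. If $K$ is sufficiently large, then for every $\alpha\in(0,\bar\alpha]$ there is $C$ such that*

$$\mathbb E\|f_{\hat h}-f^*\|^2\le C\psi_n$$

*for all $n\ge K^d$, $\sigma\in[0,1]$ and $f^*\in\mathcal F_p^\alpha$. For $p=2$ and any fixed $\xi>0$, the same holds with $\psi_n+n^{-2\alpha/d+\xi}$ in place of $\psi_n$.*

We close this section by comparing these results with the literature. For Gaussian kernels of varying width, the bounds in [7, 8, 9] concern a fixed noise level and lose a factor $n^\xi$ or $(\ln n)^{d+1}$. The recent extensions to uniform losses [10] and to manifolds [13] also carry logarithmic factors. Lin and Reimherr [14] obtain the rate $n^{-2\alpha/(2\alpha+d)}$ at fixed noise, using a fixed width and an exponentially small $\lambda$. They assume $\alpha>d/2$ and a condition on the eigenfunctions that is not known to hold on general domains, and their adaptive rate loses a logarithm.

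For small noise, DeVore et al. [5] attain $\psi_n$ with a piecewise polynomial estimator that uses inputs on a grid and knows $\sigma$. Krieg, Novak and Sonnleitner [12] obtain the optimal noise-free rate for Sobolev targets from i.i.d. inputs, including $p=2$. They use moving least squares with a window adapted to each gap in the design, whereas the SVM has a single global width. Long, Peng and Wu [15] prove noise-dependent rates for a fixed kernel, up to logarithms, under source conditions. For a Gaussian kernel such conditions exclude targets of finite smoothness. We know of no earlier result that gives $\psi_n$ uniformly in $\sigma$ for SVMs with Gaussian kernels.

Our results have some restrictions that [7] does not have. The lower bound on the density is used in the proofs, the confidence in Theorem 3.3 is polynomial in $n$, and the candidate set depends through $K$ on $X,b,p,\bar\alpha$. We do not treat quantile regression.

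## 4 Lower bounds

The optimality of $\psi_n$ follows from a standard argument, which we include for completeness; compare [5, 12].

**Proposition 4.1.** *If the noise is $N(0,\sigma^2)$, every estimator $f_D$ satisfies $\sup_{f^*\in\mathcal F_p^\alpha}\mathbb E\|f_D-f^*\|^2\ge c\psi_n$.*

The case distinction in Theorem 3.1 cannot be removed. Its cause is a form of the Runge phenomenon, which was studied for Gaussian interpolation in [19].

**Theorem 4.2.** *Let $\mathrm P_X$ be uniform on $(0,1)^d$, $\sigma=0$, $\alpha>0$, and $\lambda=n^{-\beta}$ with $\beta\ge3$. There are $K,c>0$ such that, for large $n$ and $K\le hn^{1/d}\le L/K$,*

$$\sup_{f^*\in\mathcal F_2^\alpha}\mathbb E\|f_{D,\lambda,\gamma}-f^*\|^2\ge c\,h^{2\alpha}L^{-2\alpha-3d/2}\exp\sqrt{\frac{L}{hn^{1/d}}}.$$

If $hn^{1/d}\le\ln n/(\ln\ln n)^3$, the right-hand side exceeds $h^{2\alpha}$ by more than any power of $\ln n$. Hence, with $\lambda$ from (2), inequality (1) fails for $p=2$ in this range. The value of $h_{\min}$ for $p=2$ is therefore sharp up to a factor $(\ln\ln n)^3$. We do not determine the exact logarithmic order of the risk of the best-tuned SVM for $p=2$ and $\sigma=0$.

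## 5 Proofs

We use the Fourier description $\|g\|_H^2=c_d\gamma^{-d}\int|\hat g(\omega)|^2e^{\gamma^2|\omega|^2/4}d\omega$, see [22, Theorem 10.12]. It shows that $\|g\|_{H_{\gamma'}}^2\le(\gamma/\gamma')^d\|g\|_{H_\gamma}^2$ for $\gamma'\le\gamma$. By the Cauchy–Schwarz inequality, every $g\in H$ extends to an entire function with

$$|g(u+iu')|\le\|g\|_He^{2|u'|^2/\gamma^2}. \tag{3}$$

Next we collect some linear algebra. By definition,

$$v_S(x)=\sup\Big\{g(x)^2:\mu\|g\|_H^2+\sum_{z\in S}g(z)^2\le1\Big\}\le\frac1\mu. \tag{4}$$

Thus $v_S$ decreases when points are added. Also, $w_S(x,z)^2\le v_S(x)v_S(z)$. From $\sum_S\mathsf k_z\otimes\mathsf k_z\le A_S$ and $g-T_Sg=\mu A_S^{-1}g$ for $g\in H$, we get

$$\sum_{z\in S}w_S(x,z)^2\le v_S(x),\qquad|g(x)-T_Sg(x)|^2\le\mu\,v_S(x)\|g\|_H^2. \tag{5}$$

The minimizing property of the SVM gives

$$\sum_Se_S^2\le\sum_S(f^*-g)^2+\mu\|g\|_H^2,\qquad\|T_Su\|_\infty^2\le\|T_Su\|_H^2\le\frac1\mu\sum_Su^2. \tag{6}$$

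By the last bound, it suffices to prove the results of Section 3 for large $n$.

If $S$ is split into two families $O$ and $I$, subtracting the normal equations gives

$$e_O-e_S=\sum_{z\in I}w_O(\cdot,z)e_S(z)=\sum_{z\in I}w_S(\cdot,z)e_O(z).$$

The norm of the positive semidefinite matrix $(w_O(z,z'))_{z,z'\in I}$ is at most its trace. Together with (5), this yields

$$\sum_Ie_O^2\le\Big(1+\sum_Iv_O\Big)^2\sum_Ie_S^2,\qquad e_S(x)^2\le2e_O(x)^2+2v_O(x)\sum_Ie_O^2. \tag{7}$$

These are block versions of the classical leave-one-out formula; see [17] for its use in random design regression.

### 5.1 Proofs of Section 2

**Proof of Lemma 2.2.** Let $\chi$ be a real Schwartz function with integral $1$ whose Fourier transform is supported in the unit ball. Put

$$g_h(x):=\int\chi(u)\sum_{j=1}^m\binom mj(-1)^{1-j}f^*(x+jhu)\,du .$$

Then $r_h=\pm\int\chi(u)\Delta^m_{hu}f^*\,du$. Minkowski's inequality gives the $L_p$ bound and the first $L_\infty$ bound.

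The function $g_h$ has spectrum in $\{|\omega|\le1/h\}$ and $L_2$ norm at most $C$. Hence $\|g_h\|_H^2\le C\gamma^{-d}e^{L/4}\le Cn^{5/4}$.

Finally, Nikolskii's inequality for band-limited functions gives $\|g_t-g_{t/2}\|_\infty\le Ct^{\alpha-d/p}$. Summing over $t=h,h/2,\dots$ proves the last claim. ∎

**Proof of Theorem 2.3.** We use the conjugation argument of Combes and Thomas [4]. Add $z$ and $x$ to $S$, and let $\mathbf K$ be the kernel matrix of the resulting family $S'$. The matrix $\mathbf R:=\mu(\mathbf K+\mu)^{-1}$ maps labels to residuals, so $\mathbf R_{xz}=-w_{S'}(x,z)$. The Sherman–Morrison formula gives $w_{S\cup\{z\}}(\cdot,z)=w_S(\cdot,z)/(1+v_S(z))$. Applying it twice and using (4), we obtain

$$|w_S(x,z)|\le(1+1/\mu)^2|\mathbf R_{xz}|\le4n^{2\beta}|\mathbf R_{xz}|.$$

Let $\zeta\in\mathbb R^d$ satisfy $\gamma^2|\zeta|^2=1/((\beta+1)L)$, and put $\mathbf K^\zeta_{uu'}:=e^{\zeta\cdot(u-u')}\mathbf K_{uu'}$. For $\omega\sim N(0,2\gamma^{-2}\mathrm{id})$ we have $e^{-|u|^2/\gamma^2}=\mathbb Ee^{i\omega\cdot u}$. Completing the square shows that, for real vectors $a$,

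$$a^\top\mathbf K^\zeta a=e^{\gamma^2|\zeta|^2/4}\,\mathbb E\Big[\Big|\sum_{u\in S'}a_ue^{i\omega\cdot u}\Big|^2\cos(\gamma^2\omega\cdot\zeta/2)\Big].$$

The argument of the cosine is a centred normal variable with variance $\gamma^2|\zeta|^2/2$. So the cosine is negative with probability at most $2n^{-\beta-1}$, and

$$a^\top\mathbf K^\zeta a\ge-4(n+2)n^{-\beta-1}|a|^2\ge-\mu|a|^2/2 .$$

Hence $\mu(\mathbf K^\zeta+\mu)^{-1}$ has norm at most $2$. Its $(x,z)$ entry is $e^{\zeta\cdot(x-z)}\mathbf R_{xz}$. It remains to choose $\zeta$ in the direction of $x-z$. ∎

The proof of Theorem 2.4 needs three lemmas and the following construction.

As a Lipschitz domain, $X$ satisfies a cone condition. That is, for every $z\in X$ there is a closed convex circular cone with apex $z$ and fixed aperture, whose part $\mathcal C(z,t)$ within distance $t$ of $z$ lies in $X$ for $t\le t_0$. Write $\operatorname{vol}\mathcal C(z,t)=c_0\operatorname{vol}B(0,t)$. Fix integers $M\ge2$ and $\nu$ with $(2/M)^d\le c_0/4$ and $2^\nu\ge8d$, and put

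$$J:=\lceil\varepsilon L/(8\nu M)\rceil,\qquad J':=MJ.$$

For large $n$,

$$J'\le L,\qquad 4^{\nu J'}\le Cn^{\varepsilon/4},\qquad2^{J'}+L\le n^\varepsilon,\qquad sL^2\le t_0. \tag{8}$$

A small constant $\delta\in(0,1/4]$, independent of $K$, will be fixed in Lemma 5.3. For $1\le j\le J'$ put

$$\rho_j:=\delta js,\qquad N_j:=n\rho_j^d .$$

Then $N_j\ge jN_1$. Moreover, $N_1\ge(\delta K)^d$ can be made as large as we wish by choosing $K$ last.

Choose a maximal $\rho_j$-separated subset of $X$. The balls of radius $2\rho_j$ around its points are the *balls of level $j$*. Each $\mathcal C(z,\rho_j)$ lies in one of them.

Let $\mathcal E_j$ consist of all intersections of five sets of the form $\{q\ge0\}$, where $q$ is a polynomial of degree at most $2j$. A ball $B$ of level $j$ is *good* if

- $B$ contains at most $C_1N_j$ points of $S$, and
- every $E\in\mathcal E_j$ with $E\subset B\cap X$ and $\operatorname{vol}E\ge\frac{c_0}4\operatorname{vol}B(0,\rho_j)$ contains at least $N_j/C_1$ points of $S$.

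Otherwise $B$ is *bad*. This property depends only on $S\cap B$.

**Lemma 5.1.** *There are $C_1\ge1$ and $c_1>0$, depending only on $X$ and $b$, such that if $N_1$ is large enough, then $\mathbb P(B\text{ is bad}\,|\,x_i)\le Ce^{-c_1N_j}$ for every ball $B$ of level $j$ and every $i$.*

*Proof.* The cone condition gives $\mathrm P_X(B)\asymp\rho_j^d$. By Chernoff's inequality, the number $l$ of inputs other than $x_i$ that fall into $B$ lies in $[cN_j,CN_j]$, except with probability $2e^{-cN_j}$. Given $l$, these inputs are i.i.d. from $\mathrm P_X(\cdot|B)$. This measure gives mass at least some $c'>0$ to each set $E$ in the definition.

The sets $\{q\ge0\}$ have VC dimension at most $V:=(3j)^d$. So the shatter coefficient of $\mathcal E_j$ is at most $(el/V)^{5V}$. By the Vapnik–Chervonenkis inequality [6, Chapters 12 and 13], every such $E$ receives at least $c'l/2$ points, except with probability $8(el/V)^{5V}e^{-lc'^2/128}$. Since $l/V\ge cN_1$ is large, this is at most $8e^{-cN_j}$. ∎

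**Lemma 5.2.** *Let $\varphi$ be entire, with $|\varphi(t)|\le e^{\beta'L}$ for $|t|\le L$ and $|\varphi(t)|\le(1+|t|)^{2\nu}$ for $t\in[-L,L]$, where $\beta'>0$. Then $|\varphi(t)|\le(16^\nu e^{2\beta'})^j$ for all complex $|t|\le j$ and $1\le j\le L$.*

*Proof.* Consider $\varphi(t)/(2(t+i))^{2\nu}$ on the upper half disc of radius $L$. It is bounded by $1$ on the diameter and by $e^{\beta'L}$ on the arc. The harmonic measure of the arc at $t$ is $\frac2\pi\arg\frac{L+t}{L-t}\le2|t|/L$. The two-constants theorem gives $|\varphi(t)|\le(2+2|t|)^{2\nu}e^{2\beta'|t|}$. The lower half disc is symmetric, and $2+2j\le4^j$. ∎

Let $\Omega$ be the event that all balls of levels $J,\dots,J'$ are good. There are at most $CnL$ such balls. Lemma 5.1 therefore gives $\mathbb P(\Omega^c|x_i)\le CnLe^{-c_1JN_1}\le n^{-A}$ if $K$ is large.

For $x\in X$, let $\kappa(x)$ be the largest $j\le J'$ such that a bad ball of level $j$ meets $B(x,2^js)$. Put $\kappa(x):=0$ if there is none. On $\Omega$ we have $\kappa(x)<J$.

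The next lemma bounds $v_S$ in terms of $\kappa$, even after one ball has been emptied. The combination of analytic growth bounds with a Remez inequality follows Kovrijkine [11], and the weighted supremum is modelled on Peetre's maximal function [18]. Random local scales on cones are also used in [12].

**Lemma 5.3.** *For a suitable $\delta$ and some $C_2\ge1$, the following holds on $\Omega$.*

*(i) $v_S\le C4^{\nu J'}/N_1$ on $X$.*

*(ii) Let $x\in X_0$ and $k:=\kappa(x)$. Let $O=S$, or let $k\ge1$ and $O=S\setminus B$ for a ball $B$ of level $k$. Then $v_O\le C_2^{k+1}/N_1$ on $X\cap B(x,2^{k+2}s)$.*

*Proof.* For (i), take $O=S$ and $k=0$ in Steps 1 and 2 below. By (4), it suffices to bound functions $g$ with $\mu\|g\|_H^2+\sum_Og^2\le1$. Put

$$\theta:=(C_1/N_1)^{1/2}\ge n^{-1/2},\qquad j_0:=M(k+1)\le J',\qquad\beta':=\beta/2+2.$$

For $z\in X$ and a unit vector $u$ pointing into the cone at $z$, let $\varphi(t):=g(z+stu)$. Since $\|g\|_H\le n^{\beta/2}\theta$, estimate (3) gives

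$$|\varphi(t)|\le\theta e^{\beta'L}\qquad\text{for complex }|t|\le hL/s. \tag{9}$$

*Step 1: one good ball.* Let $j_0\le j\le J'$, and suppose that $\mathcal C:=\mathcal C(z,\rho_j)$ lies in a good ball of level $j$. Let $q$ be the Taylor polynomial of $g$ at $z$ of degree $j-1$, and put $R_j(z):=\sup_{\mathcal C}|g-q|$.

The Remez inequality of Brudnyi and Ganzburg [2] states that

$$\sup_{\mathcal C}|q|\le(4d\operatorname{vol}\mathcal C/\operatorname{vol}F)^{\deg q}\sup_F|q|$$

for every measurable subset $F$ of a convex body $\mathcal C$. Hence $|q|\ge2^{-\nu j}|q(z)|$ on at least half of $\mathcal C$. Since $j\ge Mk$, removing $B$ costs at most a quarter of the volume of $\mathcal C$.

The remaining set belongs to $\mathcal E_j$: three inequalities describe $\mathcal C$, one describes the level set of $q^2$, and one describes the complement of $B$. So it contains at least $N_1/C_1$ points of $O$, and $|g|\le\theta$ at one of them. Therefore

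$$|g(z)|\le2^{\nu j}\big(\theta+R_j(z)\big). \tag{10}$$

*Step 2: the top level.* All balls of level $J'$ are good. Cauchy's estimates on $|t|=L$, together with (9), give $R_{J'}(z)\le2\theta e^{\beta'L}\delta^{J'}$. Since $J'\ge\varepsilon L/(8\nu)$, this is at most $\theta$ for a small constant $\delta$. Thus

$$|g|\le2\cdot2^{\nu J'}\theta\quad\text{on }X, \tag{11}$$

which proves (i).

*Step 3: a weighted supremum.* Put

$$W(z):=(2^{j_0}+|z-x|/s)^\nu,\qquad G:=\sup_X|g|/W<\infty.$$

We claim that $G\le2^{\nu+1}\theta$, and we may assume $G\ge\theta$. If $|z-x|\ge2^{J'}s$, then (11) gives $|g(z)|\le2\theta W(z)$.

Otherwise, let $j\le J'$ be the least integer $j\ge j_0$ with $|z-x|<2^js$. Then $2^{\nu j}\le2^\nu W(z)$. Since $j>\kappa(x)$, any ball of level $j$ that contains $\mathcal C(z,\rho_j)$ is good. By the definition of $G$,

$$|\varphi(t)|\le GW(z)(1+|t|)^\nu\qquad\text{for real $t$ with }z+stu\in X .$$

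We distinguish the two cases in the definition of $X_0$.

- If $s>h/L$, then $z+stu\in X$ for all $t\in[-L,L]$, by (8) and $x\in X_0$. By (9), Lemma 5.2 applies to $\varphi(t)/(GW(z))$.
- If $s\le h/L$, then $z+st^2u\in X$ for all $t\in[-L,L]$, by (8) and the cone condition. Now (9) holds for $|t|\le L^2$, so Lemma 5.2 applies to $\varphi(t^2)/(GW(z))$.

In both cases $|\varphi(t)|\le C_3^jGW(z)$ for $|t|\le j$, where $C_3:=16^\nu e^{2\beta'}$. Cauchy's estimates give $R_j(z)\le2(C_3\delta)^jGW(z)$. For $\delta\le2^{-\nu-2}/C_3$, inequality (10) becomes

$$|g(z)|\le(2^\nu\theta+G/2)W(z).$$

Taking the supremum over $z$ proves the claim. Since $W\le2^{\nu(j_0+1)}$ on $B(x,2^{k+2}s)$, assertion (ii) follows. ∎

**Proof of Theorem 2.4.** From now on, constants may depend on $\delta$. Part (a) follows from Lemma 5.3(i) and (8).

At most $C2^{kd}$ balls of level $k$ meet $B(x,2^ks)$. Lemmas 5.1 and 5.3 give

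$$\mathbb E\,\mathbf 1_\Omega v_S(x)\le\frac1{N_1}\Big(C_2+C\sum_{k\ge1}C_2^{k+1}2^{kd}e^{-c_1kN_1}\Big).$$

This proves (b) for large $K$.

For (c), denote the infimum by $a$. Let $S_{n'}$ consist of the first $n'$ terms of an infinite i.i.d. sequence from $\mathrm P_X$. By (6),

$$\frac1{n'}\,\mathbb E\sum_{S_{n'}}e_{S_{n'}}^2\le2a\qquad\text{for }n'\ge n/2. \tag{12}$$

We split the integral according to the value of $\kappa(x)$. If $\kappa(x)=0$, then (7) and Lemma 5.3 give $e_S(x)^2\le(1+C_2)^2e_{S\cup\{x\}}(x)^2$. By exchangeability and (12), these points contribute at most $Ca$.

Now fix $1\le k<J$. The difficulty is that $e_S$ and the bad balls depend on the same inputs. We separate them by emptying a bad ball and refilling it with fresh points.

For a ball $B$ of level $k$, let $B^+$ be the concentric ball of radius $2^{k+1}s$. If $B$ meets $B(x,2^ks)$, then $B\cup\{x\}\subset B^+\subset B(x,2^{k+2}s)$. Put $V:=C_2^{k+1}$ and $t:=C2^{kd}N_k\ge1$, with $C$ so large that:

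- each point lies in at most $t$ of the balls $B^+$;
- $4n\mathrm P_X(B^+)\le t$;
- $|S\cap B(x,2^{k+2}s)|\le t$ whenever $\kappa(x)=k$.

The last property holds because the balls of level $k+2\le J'$ that meet $B(x,2^{k+2}s)$ are then good. By (8) and $s\le n^{-\varepsilon}$, we have $t\le n/2$ for large $n$.

*Emptying the ball.* For a family $O$ of points outside $B$, put $F_B(O,z):=e_O(z)^2$ if $v_O\le V$ on $B^+\cap X$ and $|O\cap B^+|\le t$. Put $F_B(O,z):=0$ otherwise. Write $O=S\setminus B$ and $I=S\cap B$. Lemma 5.3 and (7) give, for $x\in X_0$,

$$\mathbf 1_{\Omega\cap\{\kappa(x)=k\}}\,e_S(x)^2\le2\sum_{B:\,x\in B^+}\mathbf 1_{\{B\text{ bad},\,|I|\le t\}}\Big(F_B(O,x)+V\sum_{z\in I}F_B(O,z)\Big).$$

Let $O_{n-l}$ be an i.i.d. sample of size $n-l$ from $\mathrm P_X(\cdot|B^c)$, and put

$$\Phi_B(z):=\max_{0\le l\le t}\mathbb EF_B(O_{n-l},z).$$

Given $|I|=l$, the families $O$ and $I$ are independent, and badness depends only on $I$. By Lemma 5.1, the summand for $B$ therefore has expectation at most

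$$Ce^{-c_1N_k}\Big(\Phi_B(x)+Vn\int_B\Phi_B\,d\mathrm P_X\Big).$$

Integrating over $x$ and using $n\mathrm P_X(B^+)\le t$, we obtain

$$\mathbb E\,\mathbf 1_\Omega\int_{X_0\cap\{\kappa=k\}}e_S^2\,d\mathrm P_X\le CtVe^{-c_1N_k}\sum_B\int_{B^+}\Phi_B\,d\mathrm P_X. \tag{13}$$

*Refilling the ball.* Fix $l\le t$, and stop the infinite sequence at its $(n-l)$-th point outside $B$. The points outside $B$ form a copy of $O_{n-l}$. They are independent of the number of points that have fallen into $B$, and this number has mean at most $2n\mathrm P_X(B)\le t/2$. With probability at least $1/2$ it is at most $t$, and then the stopping time differs from $n$ by at most $t$. Hence

$$\Phi_B(z)\le2\sum_{|n'-n|\le t}\mathbb E\big[F_B(S_{n'}\setminus B,z)\,\mathbf 1_{\{|S_{n'}\cap B|\le t\}}\big].$$

For $z\in B^+\cap X$, apply the first inequality of (7) to $O=S_{n'}\setminus B$ and $I=(S_{n'}\cap B)\cup\{z\}$. It bounds the expression in brackets by $9t^2V^2Q(S_{n'}\cup\{z\})$, where

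$$Q(S'):=\mathbf 1_{\{|S'\cap B^+|\le3t\}}\sum_{S'\cap B^+}e_{S'}^2 .$$

Since $Q$ is symmetric in its points, exchangeability gives

$$\int_{B^+}\mathbb EQ(S_{n'}\cup\{z\})\,d\mathrm P_X(z)=\mathbb E\,\frac{|S_{n'+1}\cap B^+|}{n'+1}Q(S_{n'+1})\le\frac{3t}{n'+1}\,\mathbb E\sum_{S_{n'+1}\cap B^+}e_{S_{n'+1}}^2 .$$

Summing over $B$ and $n'$ and using (12), we get $\sum_B\int_{B^+}\Phi_B\,d\mathrm P_X\le Ct^5V^2a$. So (13) is at most

$$Ct^6V^3e^{-c_1N_k}a\le C\big(2^{6d}C_2^3e^{-c_1N_1/2}\big)^ka .$$

For large $K$, the sum over $k$ is at most $Ca$. ∎

### 5.2 Proofs related to the learning rates

By (5) and Theorem 2.3, for all labels $u$,

$$|T_Su(x)|^2\le2v_S(x)\sum_{S\cap B(x,hL^3)}u^2+O(n^{-\infty})\sum_Su^2. \tag{14}$$

By (5) and Lemma 2.2,

$$|g_h(x)-T_Sg_h(x)|^2\le C\lambda n^3\qquad\text{whenever }v_S(x)\le\sqrt n. \tag{15}$$

**Proof of Theorem 3.1.** Conditioning on $S$ and using (5), we have

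$$\mathbb E\|f_{D,\lambda,\gamma}-f^*\|^2\le\mathbb E\|e_S\|^2+\sigma^2\,\mathbb E\int v_S\,d\mathrm P_X .$$

We apply Theorem 2.4 to each term, with $A=2\beta$ and $\varepsilon\le1/(4\bar\alpha+2d)$. If $p>2$, we also require $\varepsilon\le(1-2/p)/(3d)$. By (4), (6) and $\mathbb P(\Omega^c|x_i)\le n^{-2\beta}$, the event $\Omega^c$ contributes at most $Cn^{-\beta}\le C\lambda$ to either term.

*The second term.* Take $s:=\min\{h,n^{-1/(2\alpha+d)}\}\le n^{-2\varepsilon}$. We use (b) on $X_0$ and (a) on its complement, which has measure at most $Csn^\varepsilon$. This gives

$$\sigma^2\,\mathbb E\,\mathbf 1_\Omega\int v_S\,d\mathrm P_X\le\frac{C\sigma^2}{ns^d}\le C\Big(\frac{\sigma^2}{nh^d}+h^{2\alpha}\Big),$$

because $1/(ns^d)=s^{2\alpha}$ if $s<h$.

*The first term.* By Lemma 2.2, the infimum in (c) is at most $C(h^{2\alpha}+\lambda n^3)$. If $h\ge Kn^{-1/d}L$, take $s:=Kn^{-1/d}$. Then $X_0=X$, and the proof is complete.

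In the remaining case, $p>2$ and $h<Kn^{-1/d}L$. Take $s:=h$. Part (c) controls the integral outside $\partial(hn^\varepsilon)$. Inside this layer, write

$$e_S=r_h-T_Sr_h+(g_h-T_Sg_h).$$

The last summand is covered by (a) and (15). For the others, we use (a), (14), Fubini's theorem and Hölder's inequality. Up to a term $O(n^{-\infty})$, they give

$$\mathbb E\,\mathbf 1_\Omega\int_{\partial(hn^\varepsilon)}(r_h-T_Sr_h)^2\,d\mathrm P_X\le Cn^\varepsilon L^{3d}\int_{\partial(2hn^\varepsilon)}r_h^2\,d\mathrm P_X\le Cn^\varepsilon L^{3d}(hn^\varepsilon)^{1-2/p}h^{2\alpha}.$$

By the choice of $\varepsilon$, this is at most $Ch^{2\alpha}$. ∎

The next two proofs share a preparation. Fix $\varepsilon\in(0,1/10]$, and let $Kn^{-1/d}\le h\le1$. Call a family $S$ of $n$ points in $X$ *regular* if, for all $x\in X$,

$$v_S(x)\le\bar v:=\frac{n^\varepsilon}{nh^d}\qquad\text{and}\qquad|S\cap B(x,hL^3)|\le n^{1+\varepsilon}h^d .$$

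For any prescribed $A'$, and for large $K$ and $n$,

$$\mathbb P(S\text{ is not regular}\,|\,x_i)\le n^{-A'}. \tag{16}$$

For the first condition, apply Theorem 2.4(a) with $\varepsilon':=\varepsilon/(2d)$ and $s:=\min\{h,n^{-\varepsilon'}\}\ge hn^{-\varepsilon'}$. For the second, apply Chernoff's inequality to at most $Cn$ balls of radius $2hL^3$.

For regular $S$, estimate (5) and Theorem 2.3 give

$$\sum_{z\in S}|w_S(x,z)|\le2n^\varepsilon\qquad\text{for all }x\in X. \tag{17}$$

We also note that $\sigma^2/n\le n^{-d/(2\alpha+d)}\psi_n$.

**Proof of Theorem 3.3.** Put $R^2:=\sigma^2+\|r_h\|_{L_\infty}^2+\lambda n^3$. In both cases, Lemma 2.2 shows that $\|f^*\|_{L_\infty}\le C$ and that $R^2/n\le Cn^{-9\varepsilon}\psi_n$ for a sufficiently small $\varepsilon$.

Let $D'$ be an independent copy of $D$, with inputs $S'$. Let $D^i$ be obtained from $D$ by replacing $(x_i,y_i)$ with $(x_i',y_i')$. Omitting $\lambda$ and $\gamma$ from the notation, put $Z:=\|f_D-f^*\|$ and $Z_i:=\|f_{D^i}-f^*\|$. For any function of independent variables and $q\ge2$, [1, Theorem 2] and Jensen's inequality give

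$$\|(Z-\mathbb EZ)_+\|_{L_q}^2\le3q\,\Big\|\sum_i(Z-Z_i)_+^2\Big\|_{L_{q/2}}. \tag{18}$$

We take $q:=2(A+1)/\varepsilon$.

Consider the event that the inputs of $D$, $D'$ and all $D^i$ are regular, and that all $2n$ noise variables are bounded by $\sigma L^2$. On this event, (15) and (17) show that the residuals $y_i-f_{D^i}(x_i)$ and $y_i'-f_{D^i}(x_i')$ are almost surely bounded by $n^{2\varepsilon}R$. The normal equations give

$$f_D-f_{D^i}=\big(y_i-f_{D^i}(x_i)\big)w_S(\cdot,x_i)-\big(y_i'-f_{D^i}(x_i')\big)w_S(\cdot,x_i').$$

Choose a unit vector $\phi\in L_2(\mathrm P_X)$ with $\langle\phi,f_D-f^*\rangle=Z$, and put $U(z):=\langle\phi,w_S(\cdot,z)\rangle$. Then

$$(Z-Z_i)_+\le n^{2\varepsilon}R\big(|U(x_i)|+|U(x_i')|\big).$$

Since $|w_S|\le\bar v$ on $X\times X$, Theorem 2.3 yields

$$U(z)^2\le C\bar v^2(hL^3)^d\int_{B(z,hL^3)}\phi^2\,d\mathrm P_X+O(n^{-\infty}).$$

By regularity, each point of $X$ lies in at most $2n^{1+\varepsilon}h^d$ of the balls $B(z,hL^3)$ with $z\in S\cup S'$. Therefore

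$$\sum_i(Z-Z_i)_+^2\le n^{8\varepsilon-1}R^2\le Cn^{-\varepsilon}\psi_n .$$

Outside the event, the sum is at most $nZ^2$, whose $L_q$ norm is $O(n^{\beta+1})$ by (6) and (N). By (16) and (N), the complement of the event has probability at most $Cn^{1-A'}$. For large $A'$, the Cauchy–Schwarz inequality shows that it contributes at most $\lambda\le n^{-\varepsilon}\psi_n$ to the norm on the right of (18).

Markov's inequality now gives $\mathbb P(Z>\mathbb EZ+\sqrt{\psi_n})\le Cn^{-A-1}$. Finally, $\mathbb EZ\le C\sqrt{\psi_n}$ by Corollary 3.2. ∎

**Proof of Theorem 3.4.** Write $u_h:=f_h-f^*$, and let $\|\cdot\|_{D'}$ be the empirical $L_2$ norm on the validation inputs. Suprema are taken over $X$. For a small $\varepsilon$, put

$$h_0:=n^{(3\varepsilon-1)/d},\qquad\Delta:=n^{3\varepsilon}\big(n^{2/p-1}h_0^{2\alpha}+\sigma^2/n\big)+\lambda n^2 .$$

We can choose $\varepsilon$ so that, for all $\alpha\le\bar\alpha$, we have $L^3\Delta\le C\psi_n$ if $p>2$, and $L^3\Delta\le C(\psi_n+n^{-2\alpha/d+\xi})$ if $p=2$. Let $\Omega_1$ be the event that $S$ is regular for every $h\in\mathcal H_n$ and that $\max_i|\eta_i|\le\sigma L^2$.

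*Step 1: splitting the errors.* We show that on $\Omega_1$ each $u_h$ can be written as $u'+u''$ with

$$\|u'\|^2+\|u''\|_\infty^2/n\le n^{-\varepsilon}\|u_h\|^2+\Delta_h, \tag{19}$$

where $\Delta_h\ge0$ depends only on $D$ and $\mathbb E\,\mathbf 1_{\Omega_1}\Delta_h\le C\Delta$.

For $h\le h_0$, let $r''$ equal $r_h$ where $|r_h|\le n^{1/p}\|r_h\|_{L_p(\mathrm P_X)}$, and $0$ elsewhere. Put $r':=r_h-r''$. Then

$$\|r'\|^2+\|r''\|_\infty^2/n\le Cn^{2/p-1}h_0^{2\alpha}.$$

Take $u':=T_Sr'-r'$ and $u'':=T_S(r''+\eta)-r''+T_Sg_h-g_h$. By (14), $\mathbb E\,\mathbf 1_{\Omega_1}\|u'\|^2\le n^{2\varepsilon}\|r'\|^2$. Estimates (15) and (17) bound $u''$. This proves (19) for $h\le h_0$.

For $h>h_0$, use the splitting of $r_{h_0}$, and put

$$g:=f_h-g_{h_0}=(u_h+r')+r'' .$$

With $\gamma_0:=h_0\sqrt L$, the inclusion $H_\gamma\subset H_{\gamma_0}$, estimate (6) and Lemma 2.2 give $\mathbb E\|g\|_{H_{\gamma_0}}^2\le Cn^{\beta+1}$.

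Now fix $D$, and consider the weights for width $\gamma_0$ and regularization parameter $n^{-2\beta}$. For these, $\bar v=n^{-2\varepsilon}$. By (16) and Markov's inequality, there exists a regular family $\tilde S$ with $\sum_{\tilde S}(u_h+r')^2\le2n\|u_h+r'\|^2$. Write

$$g=T_{\tilde S}(u_h+r')+T_{\tilde S}r''+(g-T_{\tilde S}g).$$

Applying (5) and (17), we get

$$\|g\|_\infty^2/n\le C\big(n^{-2\varepsilon}\|u_h+r'\|^2+n^{2\varepsilon-1}\|r''\|_\infty^2+n^{-2\beta}\|g\|_{H_{\gamma_0}}^2\big).$$

So (19) holds with $u':=-r'$ and $u'':=g-r''$.

*Step 2: comparison with the validation norm.* Fix $D\in\Omega_1$, and put $Y:=\min\{u_h^2,4\|u''\|_\infty^2\}$. Then $u_h^2\le Y+4u'^2$. The lower tail inequality for sums of nonnegative variables shows that, with probability at least $1-e^{-L^2}$ over $D'$,

$$\int Y\,d\mathrm P_X\le2\|u_h\|_{D'}^2+8L^2\|u''\|_\infty^2/n .$$

We insert (19) and absorb the term $8L^2n^{-\varepsilon}\|u_h\|^2$. Except with probability $O(n^{-\infty})$, this gives

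$$\|u_h\|^2\le4\|u_h\|_{D'}^2+16L^2\Delta_h\qquad\text{for all }h\in\mathcal H_n. \tag{20}$$

*Step 3: the selection.* Let $h_*\in\mathcal H_n$ lie between the value of $h$ in (2) and twice that value. Let $\eta'$ be the validation noise, and put $\Xi:=\max_h|\langle\eta',u_h\rangle_{D'}|/\|u_h\|_{D'}$, where $0/0:=0$. Then $\mathbb E\,\Xi^2\le|\mathcal H_n|\sigma^2/n$. The definition of $\hat h$ gives

$$\|u_{\hat h}\|_{D'}^2-\|u_{h_*}\|_{D'}^2\le2\Xi\big(\|u_{\hat h}\|_{D'}+\|u_{h_*}\|_{D'}\big),$$

and hence $\|u_{\hat h}\|_{D'}\le\|u_{h_*}\|_{D'}+2\Xi$. Since $|\mathcal H_n|\le CL$, the event on which $\Omega_1$ and (20) hold contributes at most $C\mathbb E\|u_{h_*}\|^2+CL^3\Delta$ to $\mathbb E\|u_{\hat h}\|^2$.

Given any $x_i$, the complement of this event has conditional probability at most $Cn^{1-A'}$. By (6) and (N),

$$\max_h\|u_h\|^2\le C+2n^{\beta-1}\sum_iy_i^2,\qquad\mathbb E(y_i^4|x_i)^{1/2}\le C\big(1+f^*(x_i)^2\big).$$

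For $A'=4\beta+1$, the conditional Cauchy–Schwarz inequality bounds the contribution of the complement by $C\lambda$. Theorem 3.1, applied to $h_*$, completes the proof. ∎

### 5.3 Proofs related to the lower bounds

**Proof of Proposition 4.1.** Put $t:=c\max\{(\sigma^2/n)^{1/(2\alpha+d)},n^{-1/d}\}$ for a small $c$. Choose disjoint cubes of side $t$ in $X$, whose number is of order $t^{-d}$. On each cube, place either $0$ or a rescaled copy of a fixed smooth bump, of height $c't^\alpha$. For small $c'$, all resulting functions belong to $\mathcal F_p^\alpha$.

Two of these functions that differ on one cube have squared distance of order $t^{2\alpha+d}$. The corresponding laws of one observation have squared Hellinger distance at most $Ct^d\min\{1,t^{2\alpha}/\sigma^2\}\le1/n$. Assouad's lemma [21, Theorem 2.12] gives a lower bound of order $t^{2\alpha}\asymp\psi_n$. ∎

**Proof of Theorem 4.2.** We construct a target that agrees on the inputs with an element of $H$ that is large in a corner of $X$. Put $\tau:=n^{-1/d}$, $a:=L/(4h)$ and $\zeta:=d^{-1/2}(1,\dots,1)$. Then $K/4\le a\tau\le L$. Define

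$$F(t):=\cos\sqrt{a(t-2\tau)},\qquad g(x):=F(\zeta\cdot x)\,e^{-|x|^2/\gamma^2}.$$

The function $F$ is entire. In dimension one, the functions $(2^j/(\gamma^{2j}j!))^{1/2}t^je^{-t^2/\gamma^2}$ form an orthonormal basis of $H_\gamma$, and in dimension $d$ their tensor products do [20, Section 4.4]. By rotation invariance,

$$\|g\|_H^2=\frac2{\pi\gamma^2}\int_{\mathbb C}|F(t)|^2e^{-2|t|^2/\gamma^2}\,dt\le2n\,e^{2\sqrt{2a\tau}}\le n^{3/2}$$

for large $n$. Here $dt$ is area measure, and we used $2\sqrt{a|t|}\le L+|t|^2/\gamma^2$. Apply Theorem 2.4(a) with $s=h$, $\varepsilon=1/(2d)$ and $A=1$. Together with (5), it gives $|g-T_Sg|\le1$ on $X$ whenever $\Omega$ occurs.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Put

$$f(x):=\chi\big(a(\zeta\cdot x-2\tau)\big)\,g(x).$$

The function $\chi(t)\cos\sqrt t$ and all its derivatives are bounded, and $a\gamma\ge1$. So the derivatives of $f$ of order $j$ have $L_2(\mathbb R^d)$ norm at most $C_ja^j\gamma^{d/2}$. Therefore

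$$\|\Delta_u^mf\|_{L_2(\mathbb R^d)}\le C\gamma^{d/2}\min\{1,a|u|\}^m\le C\gamma^{d/2}(a|u|)^\alpha ,$$

and $f^*:=f/(C\gamma^{d/2}a^\alpha)$ belongs to $\mathcal F_2^\alpha$.

The corner $\{x\in X:\zeta\cdot x<2\tau\}$ has volume $C/n$. Thus, with probability at least $c>0$, it contains no input and $\Omega$ occurs. In that case $T_Sf=T_Sg\ge g-1$ on $X$.

The smaller corner $\{x\in X:\zeta\cdot x\le\tau\}$ has volume $c/n$. On it we have $f=0$ and, for large $K$, $g\ge e^{-d}\cosh\sqrt{a\tau}\ge2$. Hence

$$\mathbb E\|T_Sf^*-f^*\|^2\ge\frac{c\,e^{2\sqrt{a\tau}}}{n\gamma^da^{2\alpha}} .$$

Since $n\gamma^d\le L^{3d/2}$ and $2\sqrt{a\tau}=\sqrt{L/(hn^{1/d})}$, the assertion follows. ∎
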